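\documentclass[reqno]{amsart}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title[A one-test proof of maximal entropy rate]{A One-Test Proof that Computable Quantum Schnorr Random States Have Entropy Rate One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An infinite sequence of qubits is modelled by a state $\rho=(\rho_n)_n$, where $\rho_n$ is the density matrix of the first $n$ qubits. Bhojraj proved that the von Neumann entropies of a computable quantum Schnorr random state satisfy $\lim_n H(\rho_n)/n=1$. We give a direct proof in a few lines. It uses one explicit test, which projects onto the eigenvectors of $\rho_n$ with eigenvalue above $n^2 2^{-n}$. Other thresholds give short proofs of his companion results: (1) A computable state is covered by a quantum $s$-test whenever $\liminf_n H(\rho_n)/n<s\leq 1$. (2) If $n-H(\rho_n)$ is bounded along a subsequence, then $\rho$ is strong quantum random. (3) For computable states, quantum Schnorr randomness amounts to uniform integrability of the eigenvalue distributions. We also construct two computable states with the same entropy at every length, one strong quantum random and the other not quantum Schnorr random. This pair shows that neither the entropy rate theorem nor (2) can be reversed.
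\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We give a short proof of Bhojraj's theorem that computable quantum Schnorr random states have entropy rate $1$ \cite[Theorem 3.2]{B24}. The proof writes down one test and reads the entropy bound off the fact that the state passes it. It needs only the definitions and elementary linear algebra. The projections used in this test also yield the other principal results of \cite{B24}.

\subsection{Classical and quantum algorithmic randomness}
An infinite bitstring is called random if it avoids all null sets that are effective in a specified sense. Nies and Scholz \cite{NSch} carried this idea over to infinite sequences of qubits, or states. Projections take the place of clopen sets, and the normalized trace takes the place of the uniform measure. They defined quantum Martin-L\"of randomness in this way, and Bhojraj \cite{B21} defined quantum Schnorr randomness.

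States given by diagonal matrices correspond to probability measures on Cantor space. Nies and Stephan showed that if a measure is concentrated on the Martin-L\"of random sequences, then its average Kolmogorov complexity per bit tends to $1$ \cite[Proposition 7.4]{NSt}. This is a close classical relative of Bhojraj's theorem.

\subsection{The von Neumann entropy}
The von Neumann entropy of a density matrix measures how evenly its eigenvalues are spread. Its relation to the randomness of states is studied in \cite{Bth,B24}.

A standard way to estimate the entropy is to split the eigenvalues at a threshold. This is the information spectrum method of Han and Verd\'u \cite{HV}, developed for quantum states by Nagaoka and Hayashi \cite{NH}. The two elementary inequalities in our main proof belong to this method. They appear, with thresholds of the form $e^{-\gamma n}$, in the work of Bowen and Datta \cite[Proposition 1 and the proof of Lemma 3]{BD}. Allowing a factor $n^2$ so that Markov's inequality gives a summable bound is also a classical device. It is familiar from the Algoet--Cover proof of the Shannon--McMillan--Breiman theorem \cite{AC}. Our contribution is the observation that these two ideas produce a quantum Schnorr test which proves the theorem by itself.

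\subsection{Motivation}
The proof in \cite{B24} argues by contradiction and selects eigenvalues by their \emph{number}. It fixes $\theta$ with $\liminf_n H(\rho_n)/n<\theta<1$ and then has two stages.

The first stage \cite[Lemma 4.1]{B24} finds $\delta>0$ such that the $\lceil 2^{\theta n}\rceil$ largest eigenvalues of $\rho_n$ have total weight above $\delta$ for infinitely many $n$. To do so, it flattens, truncates and rescales the eigenvalue distribution, estimates the entropy of the result, and compares this with the original entropy. The second stage builds a test by searching for suitable lengths $n$. The estimate of Bowen and Datta could be used to shorten the first stage. That would still leave the parameters $\theta$ and $\delta$, the search, and the contradiction.

We select eigenvalues by their \emph{size}. At most a fraction $n^{-2}$ of the eigenvalues of $\rho_n$ can exceed $n^22^{-n}$. Since $\sum_n n^{-2}$ converges, the corresponding projections form a test for every computable state, with no search and no parameter to choose. Since $\log n^2=o(n)$, passing this test forces entropy rate $1$. Both stages of the earlier argument disappear.

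\subsection{Overview and results}
Section \ref{prelim} collects the definitions.
\begin{itemize}
\item Section \ref{main} contains the whole proof that computable quantum Schnorr random states have entropy rate $1$. It uses nothing from later sections.
\item Section \ref{general} treats arbitrary thresholds, for use in the remaining sections.
\item Section \ref{stests} reproves the results of \cite{B24} on quantum $s$-tests for computable states and for tensor powers.
\item Section \ref{strong} reproves that $\rho$ is strong quantum random if $H(\rho_n)>n-c$ for some $c$ and infinitely many $n$. One pair of examples then shows that this implication and that of Section \ref{main} are both strict.
\item Section \ref{ui} reproves the characterization of computable quantum Schnorr random states by uniform integrability.
\item Section \ref{discussion} addresses the two open questions of \cite{B24}.
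\end{itemize}

\section{Preliminaries}
\label{prelim}
Logarithms have base $2$, and zero eigenvalues are omitted from sums involving logarithms. A matrix \emph{on $n$ qubits} acts on $\C^{2^n}$, and $I_n$ is the identity on this space. All projections are orthogonal projections.

\subsection{Quantum information}
A density matrix is a positive semidefinite matrix of trace $1$. For Hermitian matrices, $A\leq B$ means that $B-A$ is positive semidefinite.

\begin{defn}
The von Neumann entropy of a density matrix $d$ with eigenvalues $(\alpha_i)_i$, listed with multiplicity, is $H(d):=\sum_i\alpha_i\log(1/\alpha_i)$.
\end{defn}

Each term of this sum is non-negative. If $d$ is on $n$ qubits, then $H(d)\leq n$ by concavity of the logarithm.

\subsection{Quantum algorithmic randomness}
We follow \cite{NSch,B21,B24}.

\begin{defn}
A state is a sequence $\rho=(\rho_n)_{n\geq1}$ in which $\rho_n$ is a density matrix on $n$ qubits and tracing out the last qubit of $\rho_{n+1}$ gives $\rho_n$. We write $H(\rho):=\liminf_n H(\rho_n)/n$. For a projection $G$ on $n$ qubits, we write
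\[\rho(G):=\tr(\rho_nG)\qquad\text{and}\qquad\tau(G):=2^{-n}\tr(G).\]
\end{defn}

Algebraic numbers are coded as usual, by a rational polynomial and a rational rectangle isolating one of its roots. With these codes one can effectively do arithmetic, list the roots of a polynomial, and compare real algebraic numbers.

\begin{defn}
A special projection is a projection with algebraic entries. A state $\rho$ is computable if the entries of $\rho_n$ are algebraic and their codes can be computed from $n$.\footnote{Definition 2.6 of \cite{B24} asks that $\rho_n$ be a special projection, but the proofs and examples there concern density matrices with algebraic entries. Our definition covers both readings. See also Remark \ref{approx}.}
\end{defn}

\begin{defn}
A quantum Schnorr test (q-S test) consists of special projections $S^1,S^2,\dots$, computable from their index, for which the real number $\sum_m\tau(S^m)$ is finite and computable. A state $\rho$ is quantum Schnorr random if $\lim_m\rho(S^m)=0$ for every q-S test.
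\end{defn}

In the terminology of \cite{B24}, this limit condition says that $\rho$ passes the test at every order $\delta>0$.

\section{Quantum Schnorr randomness and entropy rate}
\label{main}

\begin{thm}[{\cite[Theorem 3.2]{B24}}]
\label{thm:main}
Every computable quantum Schnorr random state $\rho$ satisfies
\[\lim_n\frac{H(\rho_n)}{n}=1.\]
\end{thm}

\begin{proof}
\emph{Construction:} Call an eigenvalue of $\rho_n$ \emph{large} if it exceeds $n^22^{-n}$, and \emph{small} otherwise. Let $P_n$ be the projection onto the span of the eigenvectors of $\rho_n$ with large eigenvalues.

\emph{Verification:} From $n$ we can compute the eigenvalues of $\rho_n$, which are algebraic, and interpolate a polynomial $q_n$ that is $1$ at the large ones and $0$ at the small ones. So $P_n=q_n(\rho_n)$ is a special projection computable from $n$. The eigenvalues sum to $1$, so at most $2^n/n^2$ of them are large. That is,
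\begin{equation}
\label{eq:rank}
\tau(P_n)\leq n^{-2}.
\end{equation}
Thus $\sum_n\tau(P_n)$ is within $1/N$ of its $N$th partial sum, and $(P_n)_n$ is a q-S test. Since $\rho$ is quantum Schnorr random, $\rho(P_n)\to0$.

The small eigenvalues sum to $1-\rho(P_n)$, and each nonzero small eigenvalue $\alpha$ satisfies $\log(1/\alpha)\geq n-2\log n$. Keeping only their terms in the entropy gives
\begin{equation}
\label{eq:entropy}
n\;\geq\; H(\rho_n)\;\geq\;\bigl(1-\rho(P_n)\bigr)(n-2\log n).
\end{equation}
Divide by $n$ and let $n\to\infty$.
\end{proof}

The converse fails, as Theorem \ref{thm:pair} will show. The next remark extends the theorem and is not used elsewhere.

\begin{remark}
\label{approx}
It suffices that the entries of the $\rho_n$ be uniformly computable complex numbers, algebraic or not. Compute a Hermitian matrix over $\mathbb{Q}(i)$ at operator norm distance less than $2^{-n-1}$ from $\rho_n$, and add $2^{-n-1}I_n$ to it. The result $A_n$ is positive definite, with $\rho_n\leq A_n$ and $\tr(A_n)\leq2$. Define $P_n$ from $A_n$ in place of $\rho_n$. Then $\tau(P_n)\leq2n^{-2}$, so again $\rho(P_n)\to0$.

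The logarithm is operator monotone: $A\leq B$ implies $\log A\leq\log B$ for positive definite $A,B$ \cite[Chapter V]{Bha}. Applying this to $\rho_n+\varepsilon I_n\leq A_n+\varepsilon I_n$ and letting $\varepsilon\to0$ gives
\[H(\rho_n)\geq-\tr(\rho_n\log A_n)\geq\bigl(1-\rho(P_n)\bigr)(n-2\log n)-1,\]
where the last step uses $A_n\leq2I_n$. The conclusion follows as before.
\end{remark}

\section{A lemma on spectral projections}
\label{general}
For the remaining results we replace $n^2$ by an arbitrary $\lambda>0$. Given a state $\rho$, let $P_n(\lambda)$ be the projection onto the span of the eigenvectors of $\rho_n$ with eigenvalue above $\lambda2^{-n}$. Then $\rho(P_n(\lambda))$ is the sum of those eigenvalues, and it is non-increasing in $\lambda$. If $\rho$ is computable and $\lambda$ is algebraic, interpolation shows as before that $P_n(\lambda)$ is a special projection computable from $n$ and $\lambda$.

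\begin{defn}[{\cite[Definition 7.1]{B24}}]
A state $\rho$ is strong quantum random if $\inf_m\rho(T^m)=0$ for every sequence of special projections with $\tau(T^m)\to0$. The sequence need not be computable.
\end{defn}

By passing to subsequences, one may replace $\inf_m$ by $\lim_m$. So a strong quantum random state is quantum Schnorr random, even relative to any oracle.

Parts (a)--(c) of the next lemma are standard information spectrum estimates; for (c), compare \cite[Lemma 1]{BD}.

\begin{lem}
\label{lem}
Let $\rho$ be any state and let $\lambda>0$.
\begin{enumerate}
\item[(a)] $\tau(P_n(\lambda))\leq1/\lambda$.
\item[(b)] $H(\rho_n)\geq\bigl(1-\rho(P_n(\lambda))\bigr)(n-\log\lambda)$.
\item[(c)] $\rho(G)\leq\lambda\tau(G)+\rho(P_n(\lambda))$ for every projection $G$ on at most $n$ qubits.
\item[(d)] If $\inf_{\lambda>0}\liminf_n\rho(P_n(\lambda))=0$, then $\rho$ is strong quantum random.
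\end{enumerate}
\end{lem}

\begin{proof}
Parts (a) and (b) are proved like \eqref{eq:rank} and \eqref{eq:entropy}, with $\lambda$ in place of $n^2$.

For (c), we may assume that $G$ is on exactly $n$ qubits, since tensoring $G$ with an identity on the right changes neither $\rho(G)$ nor $\tau(G)$. In an eigenbasis of $\rho_n$ one sees that
\[\rho_n\leq\lambda2^{-n}I_n+\rho_nP_n(\lambda).\]
Take the trace against $G$, and use $G\leq I_n$ and $\rho_nP_n(\lambda)\geq0$ to bound the last term.

For (d), part (c) gives $\rho(G)\leq\lambda\tau(G)+\liminf_n\rho(P_n(\lambda))$ for every projection $G$. If $\tau(T^m)\to0$, it follows that $\limsup_m\rho(T^m)\leq\liminf_n\rho(P_n(\lambda))$. Now take the infimum over $\lambda$.
\end{proof}

\section{Entropy rate and covering by quantum s-tests}
\label{stests}

\begin{defn}[{\cite[Definition 5.2]{B24}}]
For $s\in[0,1]$, a computable sequence of special projections $T^m$ on $n_m$ qubits is a quantum $s$-test if $\sum_m2^{-sn_m}\tr(T^m)<\infty$. It covers $\rho$ if $\limsup_m\rho(T^m)>0$.
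\end{defn}

\begin{thm}[{\cite[Theorem 5.3]{B24}}]
\label{thm:s}
If $\rho$ is computable and $H(\rho)<s\leq1$, then some quantum $s$-test covers $\rho$.
\end{thm}

\begin{proof}
Take a rational $t$ with $H(\rho)<t<s$, and let $T^n:=P_n(2^{(1-t)n})$. By Lemma \ref{lem}(a), $\tr(T^n)\leq2^{tn}$, so $(T^n)_n$ is a quantum $s$-test. By Lemma \ref{lem}(b), $H(\rho_n)\geq(1-\rho(T^n))\,tn$. Hence $\limsup_n\rho(T^n)\geq1-H(\rho)/t>0$.
\end{proof}

\begin{lem}[{\cite[Lemma 5.6]{B24}}]
Let $d$ be a density matrix on $k$ qubits, and let $\rho$ be the state with $\rho_{jk}=d^{\otimes j}$ for all $j$. If $0\leq s<H(\rho)$, then no quantum $s$-test covers $\rho$.
\end{lem}

\begin{proof}
Since $H(\rho_{jk})=jH(d)$, we have $sk<H(d)$. Let $(T^m)_m$ be a quantum $s$-test. Zero projections play no part in covering, so we may assume that there are none. Then $2^{-sn_m}\tr(T^m)\to0$ forces $n_m\to\infty$. Put $j=\lceil n_m/k\rceil$ and $\lambda=2^{(1-s)jk}$. Lemma \ref{lem}(c) gives
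\[\rho(T^m)\leq2^{k}\,2^{-sn_m}\tr(T^m)+\rho(P_{jk}(\lambda)).\]
The first term tends to $0$. For the second, draw eigenvalues $\beta_1,\dots,\beta_j$ of $d$ independently, each eigenvalue having itself as its probability. The second term is the probability that $\frac1j\sum_{i\leq j}\log(1/\beta_i)<sk$. Each summand has mean $H(d)>sk$, so this probability tends to $0$ by the weak law of large numbers.
\end{proof}

Thus $H(\rho)=\inf\{s:\text{some quantum $s$-test covers }\rho\}$ for computable tensor powers, with the convention $\inf\emptyset=1$.

\section{Near-maximal entropy and strong quantum randomness}
\label{strong}
The next proof is de la Vall\'ee Poussin's classical argument for uniform integrability, applied with the function $x\log x$.

\begin{thm}[{\cite[Theorem 7.3]{B24}}]
\label{thm:strong}
A state $\rho$, computable or not, is strong quantum random provided that $H(\rho_n)>n-c$ for some constant $c$ and infinitely many $n$.
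\end{thm}

\begin{proof}
Fix such an $n$ and let $\lambda>1$. With $(\alpha_i)_{i\leq2^n}$ the eigenvalues of $\rho_n$,
\[c>n-H(\rho_n)=\sum_i\alpha_i\log(2^n\alpha_i)\geq\rho(P_n(\lambda))\log\lambda-1.\]
Indeed, a term with $\alpha_i>\lambda2^{-n}$ is at least $\alpha_i\log\lambda$. Every other term is at least $-2^{-n}$, because $x\log x\geq-1$ for $x>0$. So $\liminf_n\rho(P_n(\lambda))\leq(c+1)/\log\lambda$, and Lemma \ref{lem}(d) applies.
\end{proof}

\subsection{Two states with the same initial segment entropies}
In \cite{B24}, the strictness of Theorems \ref{thm:main} and \ref{thm:strong} is shown by two unrelated constructions. The following one does both jobs. It rests on the familiar contrast between shrinking nested intervals and the `typewriter' sequence of dyadic intervals with the same lengths.

\begin{thm}
\label{thm:pair}
There are computable states $\rho$ and $\sigma$ such that $\rho$ is strong quantum random, $\sigma$ is not quantum Schnorr random, and $H(\rho_n)=H(\sigma_n)$ for every $n$. This common value is $n-\log n+O(1)$.
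\end{thm}

\begin{proof}
\emph{Construction:} Let $(w_j)_{j\geq1}$ be a computable sequence of bitstrings with $|w_j|=\lfloor\log j\rfloor$. Generate bits $x_1y_1x_2y_2\cdots$ as follows. Each $x_j$ is a fresh fair coin toss. Call $j$ \emph{frozen} if $w_j$ is a prefix of $x_1\cdots x_j$. If $j$ is frozen then $y_j=0$, and otherwise $y_j$ is a fresh fair coin toss. The distributions of the first $n$ bits, written as diagonal matrices, form a computable state.

Let $\rho$ be the state obtained when every $w_j$ consists of zeros. Let $\sigma$ be the state obtained when $w_j$ is the binary expansion of $j$ without its leading $1$.

\emph{The entropies agree:} Let $F_n$ be the number of frozen $j\leq n/2$. It is determined by the first $n$ bits, and each possible outcome of these bits has probability $2^{F_n-n}$. So both states have entropy
\[n-\mathbb{E}[F_n]=n-\sum_{j\leq n/2}2^{-\lfloor\log j\rfloor}\]
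at length $n$. Each complete block $2^k\leq j<2^{k+1}$ contributes $1$ to the sum, which is therefore $\log n+O(1)$.

\emph{The state $\rho$ is strong quantum random:} If $F_n>2^k$, then some $j\geq2^k$ is frozen, and so $x_1=\dots=x_k=0$. Hence $\rho(P_n(2^{2^k}))\leq2^{-k}$ for all $n$ and $k$. Apply Lemma \ref{lem}(d).

\emph{The state $\sigma$ fails a q-S test:} As $j$ runs through the block $2^k\leq j<2^{k+1}$, the string $w_j$ runs through all strings of length $k$. So exactly one $j$ in each block is frozen. For $n=2(2^m-1)$ this gives $F_n=m$, so $\sigma_n$ is uniform on $2^{n-m}$ strings. The projection $S^m$ onto their span is special and computable from $m$, with $\tau(S^m)=2^{-m}$ and $\sigma(S^m)=1$.
\end{proof}

Since $H(\sigma_n)/n\to1$, the converse of Theorem \ref{thm:main} fails. Since $n-H(\rho_n)\to\infty$, the converse of Theorem \ref{thm:strong} fails, even for computable states.

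\section{Uniform integrability and computable states}
\label{ui}
Given a state $\rho$, list the eigenvalues of $\rho_n$ as $\alpha^n_1\geq\dots\geq\alpha^n_{2^n}$. Let $f_n$ be the function on $[0,1)$ with value $2^n\alpha^n_i$ on $[(i-1)2^{-n},i2^{-n})$, and let $\mu$ be Lebesgue measure. The family $(f_n)_n$ is uniformly integrable if for each $\delta>0$ there is an $\varepsilon>0$ such that $\sup_n\int_Sf_n\,d\mu<\delta$ whenever $\mu(S)\leq\varepsilon$.

\begin{thm}[{\cite[Theorem 8.2 and Lemma 8.4]{B24}}]
For any state $\rho$, uniform integrability of $(f_n)_n$ implies strong quantum randomness. For computable $\rho$, it is equivalent to quantum Schnorr randomness.
\end{thm}

\begin{proof}
The set $\{f_n>\lambda\}$ has measure at most $1/\lambda$, and the integral of $f_n$ over it is $\rho(P_n(\lambda))$. Also, $\int_Sf_n\,d\mu\leq\lambda\mu(S)+\rho(P_n(\lambda))$ for every measurable $S$. So uniform integrability is equivalent to
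\begin{equation}
\label{eq:ui}
\inf_{\lambda>0}\,\sup_n\rho(P_n(\lambda))=0.
\end{equation}
By Lemma \ref{lem}(d), this implies strong quantum randomness, and hence quantum Schnorr randomness.

Conversely, suppose that $\rho$ is computable and that the infimum in \eqref{eq:ui} exceeds a rational $\delta>0$. As in \cite[Lemma 8.3]{B24}, we obtain a test by searching. Given $m$, find the least $n$ with $\rho(P_n(2^m))>\delta$, and put $S^m:=P_n(2^m)$. Then $\tau(S^m)\leq2^{-m}$, so $(S^m)_m$ is a q-S test. As $\rho(S^m)>\delta$ for all $m$, the state $\rho$ is not quantum Schnorr random.
\end{proof}

\section{Discussion and two open questions of Bhojraj}
\label{discussion}
The proof of Theorem \ref{thm:main} uses the computability of $\rho$ only to compute the projections $P_n$. The hypothesis cannot simply be dropped. As observed in \cite[Section 3]{B24}, a Schnorr random bitstring induces a quantum Schnorr random state whose initial segments all have entropy $0$.

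Open question 9.1 of \cite{B24} asks whether initial segment entropy characterizes quantum Schnorr randomness among computable states. If this means a condition on the sequence $(H(\rho_n))_n$ alone, the answer is no. The two states of Theorem \ref{thm:pair} have the same sequence, and exactly one of them is quantum Schnorr random.

Open question 9.2 of \cite{B24} asks whether $H(\rho)=\inf\{s:\text{some quantum $s$-test covers }\rho\}$ for all computable $\rho$. The answer is again no, for the same reason that mixed sources can lack the strong converse property in data compression \cite[Section III.B]{BD}. Let $E_n$ be the projection onto the basis vector $|0^n\rangle$, and consider the computable state
\[\rho_n:=\tfrac12E_n+2^{-n-1}I_n.\]
For every $s\in(0,1]$, the sequence $(E_n)_n$ is a quantum $s$-test. It covers $\rho$ because $\rho(E_n)>1/2$, so the infimum is $0$. On the other hand, $\rho_n$ has the eigenvalue $2^{-n-1}$ with multiplicity $2^n-1$. Hence $H(\rho_n)\geq(1-2^{-n})(n+1)/2$, and $H(\rho)\geq1/2$.

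\end{document}
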